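\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\nin}{\noindent}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\Large\bf Identification of a Markov Process from One Observed Frequency; A Proof by Change of Basis}

\vspace{0.2in}
Claude. Autonomous unpublished manuscript

\vspace{0.2in}
\begin{minipage}[t]{12cm}
\small
When only one marginal probability of a three-state Markov chain is observed, the transition matrix cannot be recovered. Gourieroux and Jasiak showed that three functions of it are generically identifiable, and found the orders of under- and over-identification. We derive their whole theorem from one change of basis, with no elimination of the latent state and no Jacobian. The proof applies to any number of states. We also prove their companion result, that a logistic contagion model is generically identifiable from death counts, including a step that was previously only asserted.

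\medskip
{\bf Keywords:} Markov Process, Partial Observability, Identification, Canonical Form, SID Model.
\end{minipage}
\end{center}

\section{Introduction}

This paper simplifies the identification theory of Gourieroux, Jasiak (2020), henceforth GJ.\footnote{The numbering and all comparisons refer to the preprint of May 2020.} The question is what the path of one aggregate count, such as the number of deaths, reveals about the transitions between all the states. For a homogeneous chain with three states observed on $T$ dates, their Proposition 3 gives three identifiable functions, an under-identification order of 3 and an over-identification order of $T-5$. Their Proposition 4 adds that a Susceptible, Infectious, Deceased (SID) model with logistic contagion is identifiable, with an over-identification order of 5.

GJ prove the first result by solving for the latent probability, substituting it out, and computing the coefficients of the resulting recursion. The argument needs four nondegeneracy conditions, one of them on the rank of the Jacobian of these coefficients. We know of no other proof of this result. We write the transition matrix in a basis that contains its own third column. In that basis the unknowns split into five that the data determine and three on which the data do not depend. The coefficients are never computed, and a single condition remains, whose genericity is checked on a permutation matrix. The basis is an affine version of the observability canonical form [see Kalman (1963)], and similarity transformations are a standard tool for compartmental models [see e.g.\ van den Hof (1995), who allows for unknown initial conditions]. Our contribution is to notice that, once the vector of ones is put in the basis, this device absorbs the unit mass restrictions and yields all three conclusions together.

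For the second result, GJ derive a recursion with nine coefficients and assert that a long enough record determines them. This needs a proof, since the recursion is a function of two variables and is seen only along one trajectory. The general theorems of Sontag (2002) and Boull\'e et al.\ (2026) do not apply directly: the former uses freely chosen experiments, and the latter coefficients that enter linearly. We fill the gap with Rolle's theorem, so this part is longer than the sketch in GJ. Its ingredients have known sources. Interpolating an orbit near an attracting fixed point by a real curve is the method of Scanlon (2010), multiplicatively independent eigenvalues are used in the same way by Amerik et al.\ (2011), and the counting of zeros follows P\'olya (1922) and Khovanskii (1991).

Section 2 fixes the model and the terminology. Section 3 contains the short proof for the homogeneous chain and uses nothing from later sections. Section 4 treats the contagion model, and Section 5 contains final comments. Two technical points related to Section 4 are left to the Appendices.

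\section{Model and Observations}

There are three states. The column vector $p(t)$ of their marginal probabilities satisfies
\begin{equation}
p(t+1)'=p(t)'\,P[p(t);\theta],
\end{equation}
where $P$ is a transition matrix and the prime denotes transposition. As in GJ, identification is asymptotic in the size of the population. Thus the \emph{record}
$$y_t=p_3(t),\qquad t=1,\dots,T,$$
is known exactly, while $\theta$ and $p(1)$ are both unknown.

Two admissible pairs $(\theta,p(1))$ are \emph{equivalent} if they produce the same record. A function of $\theta$ is \emph{identifiable} if it is constant on the pairs equivalent to the true one. The \emph{under-identification order} is the dimension of the set of values of $\theta$ in these pairs. The \emph{over-identification order} is the number of independent restrictions left once the identifiable parameters have been solved for. Following GJ, these restrictions are counted on the record in Section 3 and on the reduced form coefficients in Section 4. A property is \emph{generic} if it holds outside a Lebesgue null set of pairs $(\theta,p(1))$.

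\section{Identification of the Homogeneous Chain}

Here $P=(p_{ij})$ is constant and unrestricted, and $\theta=P$. Put $\one=(1,1,1)'$ and $e=(0,0,1)'$, and let $w=Pe$ be the third column of $P$. Then
\begin{equation}\label{obs}
p(t)'(\one,\,e,\,w)=(1,\,y_t,\,y_{t+1}),\qquad p(t)'Pw=y_{t+2}.
\end{equation}
Stacking the first identity for $t=1,2,3$ gives an observed matrix:
\begin{equation}\label{H}
H=\begin{pmatrix}1&y_1&y_2\\1&y_2&y_3\\1&y_3&y_4\end{pmatrix}
=\big(p(1),\,p(2),\,p(3)\big)'\,(\one,\,e,\,w).
\end{equation}

\medskip
\nin{\bf Assumption A1:} The entries of $P$ and $p(1)$ are positive, and $\det H\neq0$.

\medskip
This assumption is generic. Indeed, $\det H$ is a polynomial in the eight free entries of $(P,p(1))$. It is not the zero polynomial, since the cycle $1\to2\to3\to1$ started in state 1 has the record $0,0,1,0$, for which $\det H=-1$.

\medskip
\nin{\bf Proposition 1} (GJ, Proposition 3){\bf :} Let $T\geq5$. Under Assumption A1, and therefore generically:

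i) $P$ is not identifiable, and its under-identification order is 3;

ii) three functionally independent functions $a,b,c$ of $P$, which do not depend on $T$, are identifiable;

iii) their over-identification order is $T-5$.

\medskip
\nin{\bf Proof:} By \eqref{H}, the vectors $\one,e,w$ form a basis. Define $a,b,c$ by $Pw=a\one+bw+ce$, so that
\begin{equation}\label{chart}
P\,(\one,\,e,\,w)=(\one,\;w,\;a\one+bw+ce),\qquad p(1)'(\one,\,e,\,w)=(1,\,y_1,\,y_2).
\end{equation}
A linear map can be prescribed freely on a basis, and the first columns in \eqref{chart} are just the unit mass restrictions. Hence
$$(w;\ a,b,c,y_1,y_2)$$
is a system of coordinates, rational in both directions, on the pairs $(P,p(1))$ with unit masses for which $\one,e,w$ is a basis. By positivity, all points near the true one are admissible. From \eqref{obs},
\begin{equation}\label{rec}
y_{t+2}=a+b\,y_{t+1}+c\,y_t,\qquad t=1,\dots,T-2.
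\end{equation}
So the record depends only on $(a,b,c,y_1,y_2)$. It also determines these five coordinates: an equivalent pair has the same $H$, hence also has coordinates, and the first three equations of \eqref{rec} read $H(a,c,b)'=(y_3,y_4,y_5)'$. This proves ii).

The equivalent pairs are therefore exactly the admissible pairs obtained by moving the three coordinates $w$. As $w$ is a column of $P$, this proves i).

Finally, any values of $y_1,\dots,y_5$ near the true ones can be attained by solving those three equations for $(a,b,c)$. Each of the other $T-5$ equations then fixes one new observation. This proves iii). \hfill Q.E.D.

\medskip
\nin{\it Remark 1:} The matrix of $P$ in the basis $\one,e,w$ shows that $b=\operatorname{tr}P-1$ and $c=-\det P$. Multiplying the definition of $a,b,c$ by the stationary distribution $\pi'$ gives $a=(1-b-c)\pi_3$. What the record identifies is thus the spectrum of $P$ and the long run probability of the observed state.

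\medskip
\nin{\it Remark 2:} With $J$ states, the last of which is observed, use the basis $\one,e,Pe,\dots,P^{J-2}e$ and the matrix $H$ with rows $(1,y_t,\dots,y_{t+J-2})$, $t=1,\dots,J$. The cycle of length $J$ gives genericity, and the proof is unchanged. For $T\geq2J-1$, the $J$ coordinates of $P^{J-1}e$ are identifiable, with over-identification order $T-2J+1$. The free vectors $Pe,\dots,P^{J-2}e$ give an under-identification order of $J(J-2)$.

\section{Identification of the Propagation Model}

\subsection{The Reduced Form}

The states are now $1=S$, $2=I$, $3=D$, and $\theta=(a_1,a_2,p_{13},p_{23})\in\R^2\times(0,1)^2$. Write $u=1-p_{13}$, $v=1-p_{23}$, $\Lambda(s)=1/(1+\exp(-s))$ and $\Lambda_t=\Lambda(a_1+a_2p_2(t))$. The SID model is
$$P[p(t);\theta]=\begin{pmatrix}u(1-\Lambda_t)&u\Lambda_t&1-u\\0&v&1-v\\0&0&1\end{pmatrix}.$$
The third column is still constant, so two consecutive observations again serve as coordinates for the state when $u\neq v$. The observed share of survivors $n_t=1-y_t$ satisfies\footnote{The corresponding moment condition in GJ omits the term $p_3(t-1)$. We work from their transition matrix.}
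\begin{gather*}
n_t=p_1(t)+p_2(t),\qquad n_{t+1}=u\,p_1(t)+v\,p_2(t),\\
n_{t+2}=u^2p_1(t)+v^2p_2(t)-u(u-v)\,p_1(t)\Lambda_t .
\end{gather*}
This gives the reduced form
\begin{equation}\label{red}
n_{t+2}=G(n_t,n_{t+1}),\qquad G=A+B\,\Lambda(C),
\end{equation}
where $A,B,C$ are the following affine functions of $(z_1,z_2)$:
\begin{equation}\label{ABC}
A=(u+v)z_2-uvz_1,\qquad B=uvz_1-uz_2,\qquad C=a_1+a_2\,\frac{uz_1-z_2}{u-v}.
\end{equation}
An unrestricted triple of affine functions has nine coefficients. Since $\Lambda(-s)=1-\Lambda(s)$, the triple $(A,B,C)$ and its \emph{reflection} $(A+B,-B,-C)$ define the same $G$.

\medskip
\nin{\bf Proposition 2} (GJ, Proposition 4){\bf :} Generically, for $T$ large enough:

i) the only triples of affine functions for which \eqref{red} fits the record are $(A,B,C)$ and its reflection;

ii) $\theta$ is identifiable, and so is $p(1)$;

iii) the over-identification order of $\theta$ is 5.

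\medskip
The proof below gives a threshold for $T$ that depends on the true pair. Appendix 2 shows that one threshold serves for all generic pairs.

\subsection{Interpolation of the Trajectory}

Put $r=u(1-\Lambda(a_1))\in(0,1)$. The following assumption excludes a null set of values of $\theta$.

\medskip
\nin{\bf Assumption A2:} $u\neq v$, $a_2\neq0$, and $\log r/\log v$ is irrational.

\medskip
Let $\mathcal S$ be the set of series $f(\tau)=\sum_{j,k\geq0}c_{jk}(r^jv^k)^\tau$ that converge absolutely for large real $\tau$. They are analytic for large $\tau$, and $\mathcal S$ is closed under linear combinations, products and differentiation, which is denoted by a dot. The rates $r^jv^k$ are distinct and accumulate only at 0. If $\lambda$ is the largest rate with a nonzero coefficient, then $f(\tau)/\lambda^\tau$ tends to that coefficient, by dominated convergence. Hence:
\begin{equation}\label{dom}
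\text{if some } c_{jk}\neq0, \text{ then } f(\tau)\neq 0 \text{ for all large }\tau.
\end{equation}

\medskip
\nin{\bf Lemma 1:} For almost every $p(1)$, the sequence $x(t)=(p_1(t),p_2(t))$ agrees at large dates with a curve $x(\tau)$ that has the following property. For every real analytic $g$ on $\R^2$, the function $g(x(\tau))$ belongs to $\mathcal S$, and it is zero only if $g=0$.

\medskip
\nin{\bf Proof:} We have $x(t+1)=F(x(t))$, where
$$F(x)=\big(ux_1[1-\Lambda(a_1+a_2x_2)],\ \ ux_1\Lambda(a_1+a_2x_2)+vx_2\big).$$
In the norm $|x|=|x_1|+|x_2|$ we have $|F(x)|\leq\max(u,v)|x|$, so all orbits tend to 0. The derivative of $F$ at 0 has eigenvalues $r$ and $v$. By Poincar\'e's linearization theorem, reproved in Appendix 1, there are real analytic coordinates $h=(h_1,h_2)$ near 0 such that
$$h(0)=0,\qquad h_1\circ F=r\,h_1,\qquad h_2\circ F=v\,h_2.$$
The formulas $h_1=r^{-t}h_1\circ F^t$ and $h_2=v^{-t}h_2\circ F^t$ extend $h_1,h_2$ to nonzero analytic functions on $\R^2$. So $\xi=h_1(x(1))/r$ and $\eta=h_2(x(1))/v$ are nonzero for almost every $p(1)$. Using the local inverse of $h$, set $x(\tau)=h^{-1}(\xi r^\tau,\eta v^\tau)$ for large $\tau$.

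If $g=\sum g_{jk}h_1^jh_2^k$ near 0, then $g(x(\tau))$ is the series with coefficients $g_{jk}\xi^j\eta^k$. By \eqref{dom}, it is zero only if all the $g_{jk}$ vanish, and then $g=0$ on $\R^2$. \hfill Q.E.D.

\medskip
\nin{\bf Lemma 2:} Let $E\subset\mathcal S$ be a vector space of dimension at most $d$, with $d\geq1$. On some half-line $[\tau_E,\infty)$, every nonzero element of $E$ is analytic and has fewer than $d$ zeros.

\medskip
\nin{\bf Proof:} For $d=1$ this is \eqref{dom}. For $d>1$, pick a nonzero $f\in E$, if there is one. The space $\{f\dot g-g\dot f:\ g\in E\}$ has dimension at most $d-1$. Take a half-line on which the claim holds for that space, a basis of $E$ is analytic, and $f$ has no zero. If $g\in E$ has $d$ zeros there, Rolle's theorem applied to $g/f$ gives $d-1$ zeros of $f\dot g-g\dot f$, which is therefore zero. So $g/f$ is constant, and $g=0$. \hfill Q.E.D.

\subsection{Proof of Proposition 2}

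Assume A2 and take $p(1)$ as in Lemma 1. Since $z=(x_1+x_2,\,ux_1+vx_2)$ is an invertible linear function of $x$, we may regard functions of $z$ as functions of $x$.

\medskip
\nin{\it Step 1: $G$ is not affine, and it determines the triple up to reflection.} Choose a direction in which $C$ strictly increases. On each line with this direction, $G-A$ tends to 0 at one end and $G-(A+B)$ tends to 0 at the other. An affine asymptote is unique and $B\neq0$, so $G$ cannot be affine on all these lines.

Now let $G=A^*+B^*\Lambda(C^*)$ with $A^*,B^*,C^*$ affine. By what precedes, $C^*$ is not constant in the chosen direction, and after a reflection we may assume that it increases. Comparing asymptotes gives $A^*=A$ and $B^*=B$. Then $C^*=C$ wherever $B\neq0$, hence everywhere.

\medskip
\nin{\it Step 2: a finite record determines $G$.} Consider the functions $1$, $x_1(\tau)$, $x_2(\tau)$, $G(x(\tau))$ and their first derivatives. Let $E\subset\mathcal S$ be spanned by the products of three of them, and let $d=\dim E$. In the half-line of Lemma 2, choose $d$ disjoint bounded intervals, each containing $d+1$ dates at which the curve agrees with the trajectory. Let $T-2$ be at least the last of these dates.

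Suppose that a triple $(A^*,B^*,C^*)$ fits the record, and put
$$U=G-A^*,\qquad V=A^*+B^*-G.$$
The equation $G=A^*+B^*\Lambda(C^*)$ is equivalent to $U=V\exp(C^*)$, and it holds at $x(t)$ for all the chosen dates. Restrict $U,V,C^*$ to the curve. By Step 1 and Lemma 1, $V$ is a nonzero element of $E$. By Lemma 2, it has no zero on one of the $d$ intervals, say $I$. The function $\psi=U\exp(-C^*)/V$ equals 1 at $d+1$ points of $I$. By Rolle's theorem,
$$V^2\exp(C^*)\,\dot\psi=\dot UV-U\dot V-UV\dot C^*$$
has $d$ zeros in $I$. The right side belongs to $E$, so it is zero by Lemma 2, and $\psi=1$ on $I$. Thus $U-V\exp(C^*)$ vanishes on $I$, then on the half-line by analyticity, and then on $\R^2$ by Lemma 1. With Step 1, this proves i).

\medskip
\nin{\it Step 3: the parameters.} Write $A=A_0+A_1z_1+A_2z_2$, and likewise for $B$ and $C$. The sign $B_2<0$ distinguishes the triple from its reflection, so all nine coefficients are identified. By \eqref{ABC},
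\begin{equation}\label{read}
u=-B_2,\qquad v=A_2+B_2,\qquad a_1=C_0,\qquad a_2=(v-u)\,C_2 .
\end{equation}
An equivalent pair cannot have $u^*=v^*$, since the record would then satisfy $n_{t+2}=u^*n_{t+1}$, a recursion with $B^*=0$. So it has a reduced form \eqref{ABC} with $B_2^*<0$. By i) this is the true triple, and \eqref{read} gives $\theta^*=\theta$. Then $n_1$ and $n_2$ determine $p(1)$. This proves ii).

The four coefficients in \eqref{read} range over an open subset of $\R^4$, and the other five are functions of them:
$$A_0=0,\qquad B_0=0,\qquad A_1=-B_1=B_2(A_2+B_2),\qquad C_1=B_2C_2 .$$
So the model puts exactly five independent restrictions on the nine identified coefficients. This proves iii). \hfill Q.E.D.

\medskip
\nin{\it Remark 3:} Contagion is essential. If $a_2=0$, the chain is homogeneous and upper triangular, and \eqref{red} becomes $n_{t+2}=(r+v)n_{t+1}-rv\,n_t$. For $u\neq v$ and positive $p(1)$, we can move $u$ slightly while keeping $r,v,n_1,n_2$ fixed, and the record does not change. Contrary to Remark 2 of GJ, triangularity alone therefore does not identify $P$ when $p(1)$ is unknown.

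\section{Concluding Remarks}

In the homogeneous chain, the three unidentified parameters can be taken to be the transition probabilities into the observed state. Using them as a basis vector makes every order of identification visible without calculation. Logistic contagion removes this freedom, because one generic trajectory determines the whole reduced form. We have not determined the smallest number of dates needed in the SID model, nor the accuracy of estimation in a finite population.

\bigskip
\nin{\Large\bf REFERENCES}

\bigskip
{\setlength{\parindent}{0pt}\setlength{\parskip}{6pt}

Abate, M. (2009): Discrete Holomorphic Local Dynamical Systems, arXiv:0903.3289.

Amerik, E., Bogomolov, F., and M. Rovinsky (2011): Remarks on Endomorphisms and Rational Points, Compositio Mathematica, 147; arXiv:1001.1150.

Boull\'e, N., Halikias, D., Otto, S., and A. Townsend (2026): One-Shot Identification of Analytic Systems, arXiv:2611.30470.

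Gourieroux, C., and J. Jasiak (2020): Time Varying Markov Process with Partially Observed Aggregate Data; An Application to Coronavirus, arXiv:2005.04500. Published in Journal of Econometrics, 232 (2023), 35-51.

Kalman, R. (1963): Mathematical Description of Linear Dynamical Systems, Journal of SIAM, Series A, Control, 1, 152-192.

Khovanskii, A. (1991): Fewnomials, American Mathematical Society.

P\'olya, G. (1922): On the Mean-Value Theorem Corresponding to a Given Linear Homogeneous Differential Equation, Transactions of the American Mathematical Society, 24, 312-324.

Scanlon, T. (2010): A Euclidean Skolem-Mahler-Lech-Chabauty Method, arXiv:1010.0482.

Sontag, E. (2002): For Differential Equations with $r$ Parameters, $2r+1$ Experiments Are Enough for Identification, Journal of Nonlinear Science, 12, 553-583.

Tougeron, J.-C. (1991): Alg\`ebres analytiques topologiquement noeth\'eriennes. Th\'eorie de Khovanskii, Annales de l'Institut Fourier, 41, 823-840.

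van den Dries, L., and C. Miller (1994): On the Real Exponential Field with Restricted Analytic Functions, Israel Journal of Mathematics, 85, 19-56.

van den Hof, J. (1995): Structural Identifiability from Input-Output Observations of Linear Compartmental Systems, CWI Report, Amsterdam.
\par}

\bigskip
\begin{center}
Appendix 1\\
{\bf The Linearizing Coordinates}
\end{center}

We recall the classical argument for the case of Poincar\'e's theorem used in Lemma 1 [see Abate (2009), Section 5, for the general statement]. Under Assumption A2, $r\neq v$. The linear forms
$$\ell_1=x_1,\qquad \ell_2=x_2+\frac{u-r}{v-r}\,x_1$$
satisfy $\ell_1\circ F=r\ell_1+O(|x|^2)$ and $\ell_2\circ F=v\ell_2+O(|x|^2)$. Let $q=(1+\max(u,v))/2$, and let $m\geq2$ be the least integer with $q^m<\min(r,v)$. On a small ball around 0 in $\mathbb C^2$, $F$ is holomorphic and $|F(x)|\leq q|x|$.

Consider real polynomials modulo terms of degree at least $m$, with the basis $\ell_1^j\ell_2^k$ ordered by degree. The operator $g\mapsto g\circ F$ is triangular in this basis, with distinct diagonal entries $r^jv^k$. So there is a real polynomial $g=\ell_1+O(|x|^2)$ with $g\circ F-rg=O(|x|^m)$.

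Consecutive terms of the sequence $r^{-t}g\circ F^t$ then differ by $O((q^m/r)^t|x|^m)$. The sequence converges uniformly on the ball to a holomorphic function $h_1=\ell_1+O(|x|^2)$, real at real points, with $h_1\circ F=rh_1$. The same construction with $\ell_2$ and $v$ gives $h_2$. As $\ell_1,\ell_2$ are independent, $h_1,h_2$ are local coordinates.

The same limits give the extensions of $h_1,h_2$ to $\R^2$, and show that they are Borel functions of $(\theta,x)$. By Fubini's theorem, the pairs $(\theta,p(1))$ excluded by Assumption A2 or by Lemma 1 form a null set.

\bigskip
\begin{center}
Appendix 2\\
{\bf A Common Threshold in Proposition 2}
\end{center}

This supplement is not used above. It relies on analytic cell decomposition [van den Dries, Miller (1994)]: \emph{every subset of $\R^m$ definable in the real field with the exponential and the restricted analytic functions is a finite union of definable, connected, real analytic submanifolds.} The argument is a standard one, in the spirit of Tougeron (1991).

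Let $g_1,g_2,\dots$ be definable analytic functions on $\R^m$, and let $M$ be such a submanifold. We claim that finitely many of the $g_t$ have the same common zeros on $M$ as the whole sequence. This is clear if they all vanish on $M$. Otherwise, the zero set of some $g_t$ has empty interior in $M$. It is then a finite, possibly empty, union of such submanifolds of smaller dimension, and the claim follows by induction on $\dim M$.

Apply the claim to $M=\R^{15}$ and
$$g_t=n_{t+2}-\big(A^*+B^*\Lambda(C^*)\big)(n_t,n_{t+1}),$$
viewed as a function of $\theta$, $x(1)$ and the nine starred coefficients. We obtain an absolute constant $T_0$ such that any triple that fits a record of length $T_0$ fits it at all later dates. Hence Proposition 2 holds for every $T\geq T_0$, outside a single null set.

\end{document}
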